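\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\adv}{\operatorname{adv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}

\title{\LARGE \bf Exact Limits of Cost-Independent Integral Flow Formulations for Minimum Cost Constrained Input Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

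\begin{document}
\maketitle

\begin{abstract}
Moothedath, Chaporkar and Belur approximate minimum cost constrained input selection for structural controllability by one minimum cost flow. The flow costs at most $\Delta$ times the optimum, where $\Delta-1$ is the largest number of source components actuated by one input. We ask how much a better network can gain. We allow every network with integer capacities that is built from the zero pattern alone, in which each edge is free or charges the cost of one input per unit of flow, and in which every integral flow of the required integer value selects a controlling input set. The ratio of a network is the worst case quotient of its minimum flow cost and the optimum. For each fixed $\Delta\geqslant3$ we find the best ratio in this model. With one network it is $\Delta-1$. With the best of many networks it is an explicit constant $\rho_\Delta$ between $\Delta/2$ and $(\Delta+\sqrt\Delta)/2$; for example, $\rho_4=4-\sqrt2$. Polynomial size suffices to attain the first value and to approach the second. Improving either by a constant requires more than $2^{n^{1/4}}$ edges on explicit systems with $n$ states. The lower bounds need no complexity assumption. They follow from a structure theorem: on these systems, and for suitably random costs, a network of at most this size does essentially no better than a fixed bipartition of the requirements.
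\end{abstract}

\section{Introduction}\label{sec:intro}
Take a linear system $\dot x=Ax+Bu$ of which only the zero pattern is known, and attach a cost to each column of $B$. The \emph{minimum cost constrained input selection} problem (minCCIS) asks for a cheapest set of columns that preserves structural controllability. Moothedath, Chaporkar and Belur \cite{MCB} build a flow network from the pattern, place the costs on its edges and compute a minimum cost flow. The cost of this flow lies between the optimum and $\Delta$ times the optimum. Here $\Delta$ counts the jobs that one input can do: it can make up to $\Delta-1$ source components accessible and remove one dilation. The loss arises because the flow pays for an input once per job. We ask whether a more ingenious network can avoid this. Two examples show what is at stake.

\subsection{Shared Actuator Example}
Suppose that one actuator reaches a source component and also removes a dilation. In the network of \cite{MCB}, both jobs send a unit of flow through the priced edge of the actuator, so it is paid for twice. Now let the source component \emph{demand} a unit instead of supplying one. A single unit can then leave the dilation, cross the priced edge and arrive at the component. So a unit of flow can do two jobs, one at each end. The question is whether a large network, with auxiliary vertices that store information, can make it do more.

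\subsection{Multi-Agent Example}
Take $n$ uncoupled agents, each a single state with a self-loop, and one actuator for each pair of agents. Here $\Delta=3$, and minCCIS is the minimum cost edge cover problem, which is solvable in polynomial time. Let some agents supply a unit and the others demand one. Then an actuator joining the two sides is paid for once, but an actuator inside a side is paid for twice. The sides are fixed before the costs are known, so the cheap actuators may all be of the second kind. We show that no network with at most $2^{n^{1/4}}$ edges improves this factor two by a constant.

Lin \cite{Lin} characterized structural controllability, and Pequito, Kar and Aguiar \cite{PKA} proved that constrained input selection is NP-hard. The ratio $\Delta$ is from \cite{MCB}, where it is lowered to $\Delta-1$ if the state bipartite graph has a perfect matching. The case $\Delta=2$, in which no input reaches two source components, was later solved exactly by linear programming \cite{Zhang}.

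For unrestricted algorithms the dependence on $\Delta$ is known to first order. Wolsey's greedy algorithm for submodular cover \cite{Wolsey} has ratio $H(\Delta)=1+\frac12+\dots+\frac1\Delta$ on minCCIS. A logarithmic ratio also follows by combining set cover with matching \cite{MCB2}. Trevisan's theorem on set cover \cite{Trevisan} makes the ratio $\ln\Delta-O(\ln\ln\Delta)$ NP-hard to achieve. These results leave open where, between $\ln\Delta$ and $\Delta$, the flow method stops.

Lower bounds for formulations that do not depend on the costs go back to Yannakakis \cite{Yannakakis}; see \cite{Rothvoss} for matchings and \cite{BFPS} for approximate formulations. Bounds that hold for all linear programs cannot answer our question. Indeed, $H(\Delta-1)$ times the set cover relaxation \cite{Chvatal}, added to the matching program, is a linear program of polynomial size with ratio $1+H(\Delta-1)$. The closest work that we know concerns other restricted models. Fiorini and Pashkovich \cite{FP} give lower bounds for formulations by \emph{uncapacitated} unit flows, whose solutions are single paths. Jukna and Seiwert \cite{JS} give approximation lower bounds for pure dynamic programming. Neither model includes capacitated networks such as that of \cite{MCB}, and we know of no earlier lower bound linear in $\Delta$ for such networks.

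Our contributions, for fixed $\Delta$ and in the model of Section~\ref{sec:problem}, are as follows.

\noindent$\bullet$ We give a network of ratio at most $\Delta-1$ for every system, and a polynomial family of networks of ratio at most $\rho_\Delta+\eta$ for every fixed $\eta>0$ (see Theorem~\ref{th:upper}).

\noindent$\bullet$ We prove that on covering systems, for generic costs, a network does essentially no better than one bipartition of the requirements (see Theorem~\ref{th:structure} and Lemma~\ref{lem:generic}).

\noindent$\bullet$ We prove that no single network with at most $2^{n^{1/4}}$ edges has ratio below $\Delta-1-\eta$ on a certain system, for large $n$ (see Theorem~\ref{th:single}).

\noindent$\bullet$ We prove the corresponding bound $\rho_\Delta-\eta$ for families of networks with that many edges in total (see Theorem~\ref{th:family}).

Section~\ref{sec:problem} defines the model and Section~\ref{sec:graph} recalls two standard facts. Section~\ref{sec:upper} constructs the improved networks. Section~\ref{sec:structure} proves the structure theorem, from which Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:cases} treats special cases and Section~\ref{sec:conclusion} concludes.

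\section{Problem Formulation}\label{sec:problem}
Let $\bA\in\{0,\star\}^{n\times n}$ and $\bB\in\{0,\star\}^{n\times m}$. The pair $(\bA,\bB)$ is \emph{structurally controllable} if some choice of real values for the entries $\star$ gives a controllable pair. We assume throughout that it is. Let $\K$ be the family of sets $\I$ of inputs for which $(\bA,\bB_\I)$ is structurally controllable, where $\bB_\I$ keeps the columns in $\I$. For costs $p\in\mathbb R^m_+$, the optimum of minCCIS is
\[
p^\star=\min_{\I\in\K}\sum_{j\in\I}p(j).
\]

\begin{defn}\label{def:network}
Let $G$ be a directed network with source $s$, sink $t$, non-negative integer capacities $b(e)$ and an integer requirement $\varphi\geqslant0$. Each edge is unlabelled or is labelled by one input. A \emph{solution} is an integral feasible flow $f$ of value $\varphi$. Let $r_j(f)$ be the total flow on the edges labelled $j$, and let $\I_f=\{j:r_j(f)>0\}$. We call $G$ a \emph{selection network} for $(\bA,\bB)$ if it has a solution and $\I_f\in\K$ for every solution $f$.
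\end{defn}

The network may have cycles, its capacities may be arbitrarily large, and a label may occur on many edges. One minimum cost flow computation gives
\[
C_G(p)=\min_f\sum_j p(j)\,r_j(f),
\]
together with a set $\I_f\in\K$ of cost at most $C_G(p)$. In particular $C_G(p)\geqslant p^\star$.

\begin{defn}\label{def:ratio}
A \emph{flow formulation} is a non-empty finite family $\mathcal G$ of selection networks. Its \emph{size} is the total number of edges. Its \emph{ratio} is the least $\rho$ such that
\[
\min_{G\in\mathcal G}C_G(p)\leqslant\rho\,p^\star\quad\text{for all }p\in\mathbb R_+^m .
\]
The ratio is infinite if there is no such $\rho$. The ratio of a network $G$ is that of $\{G\}$.
\end{defn}

The network of \cite{MCB} is a selection network. The approximation theorem there is proved by showing that its ratio, in exactly this sense, is at most $\Delta$.

\begin{prob}\label{prob:single}
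For given $\Delta$, what is the best ratio that one selection network of polynomial size can guarantee?
\end{prob}

\begin{prob}\label{prob:family}
For given $\Delta$, what is the best ratio that a flow formulation of polynomial size can guarantee?
\end{prob}

\begin{rem}\label{rem:scope}
The network must be independent of the costs for these questions to make sense, since otherwise one path could spell out an optimal input set. As is usual for approximate formulations, the ratio concerns the optimal value. On a given instance $\I_f$ may cost less than the flow does. Our lower bounds do not address that saving or any post-processing of $\I_f$. They also do not cover edges that charge a fraction of the cost of an input.
\end{rem}

\section{Graph Theoretic Results for Controllability and Flows}\label{sec:graph}
The state digraph has an edge $x_r\to x_i$ if $\bA_{ir}=\star$. Its \emph{source components} $\cN_1,\dots,\cN_q$, called non-top linked SCCs in \cite{MCB}, are the strongly connected components that no edge enters. An input \emph{covers} $\cN_l$ if it actuates a state of $\cN_l$. The parameter $\Delta\geqslant2$ is one more than the largest number of source components covered by an input. It equals the in-degree parameter of \cite{MCB}.

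The bipartite graph $\cB(\bA)$ joins $x'_i$ to $x_r$ if $\bA_{ir}=\star$. The graph $\cB(\bA,\bB)$ also joins $x'_i$ to $u_j$ if $\bB_{ij}=\star$.

\begin{prop}[\cite{Lin}; see {\cite[Section III]{MCB}}]\label{prop:lin}
We have $\I\in\K$ if and only if the inputs in $\I$ cover all source components and $\cB(\bA,\bB_\I)$ has a matching that saturates $x'_1,\dots,x'_n$.
\end{prop}

We also use the feasibility and decomposition theorems for flows in the following form.

\begin{prop}[see \cite{AMO}]\label{prop:flow}
Let the vertices of a digraph without capacities have integer demands $d(v)$ of sum zero. Exactly one of the following holds.

\noindent(a) Some non-negative integral flow has net inflow $d(v)$ at every vertex $v$.

\noindent(b) Some vertex set $W$ that no edge enters satisfies $\sum_{v\in W}d(v)\geqslant1$.

A flow as in (a) is a sum of unit cycles and unit paths. The paths lead from vertices of negative demand to vertices of positive demand, and $v$ is an end of exactly $|d(v)|$ of them.
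\end{prop}

\section{Two-Sided Flow Networks for Input Selection}\label{sec:upper}
We first develop the idea of the shared actuator example. Given $Z\subseteq\{1,\dots,q\}$, Algorithm~\ref{alg:network} modifies the network of \cite{MCB} so that the components indexed by $Z$ demand flow. A reservoir $w$ makes up the difference between supply and demand at each input.

\begin{algorithm}[t]
\caption{Construction of the network $\F_Z$}\label{alg:network}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(\bA,\bB)$ and $Z\subseteq\{1,\dots,q\}$
\State Direct the edges of $\cB(\bA,\bB)$ away from the vertices $x'_i$. Add all edges $(s,x'_i)$, $(x_r,w)$ and $(u_j,u'_j)$.
\State For $l\notin Z$, add $(s,\cN_l)$, and $(\cN_l,u'_j)$ for each $j$ covering $\cN_l$.
\State For $l\in Z$, add $(\cN_l,t)$, and $(u''_j,\cN_l)$ for each $j$ covering $\cN_l$.
\State Give capacity $1$ to all edges so far.
\State For each $j$, add $(w,u'_j)$, $(u'_j,u''_j)$ and $(u''_j,w)$ with capacity $\Delta$. Label $(u'_j,u''_j)$ by $j$.
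\State Add $(s,w)$ with capacity $|Z|$ and $(w,t)$ with capacity $n+q-|Z|$.
\Statex \textbf{Output:} $\F_Z$, with requirement $\varphi=n+q$
\end{algorithmic}
\end{algorithm}

Let $\I\in\K$. Assign each source component to an input of $\I$ that covers it, and fix a matching as in Proposition~\ref{prop:lin}. Let $\kappa_j\leqslant\Delta-1$ be the number of components assigned to $j$, and let $\zeta_j$ be the number of those with index in $Z$. Put $\mu_j=1$ if $u_j$ is matched and $\mu_j=0$ otherwise.

\begin{lem}\label{lem:twosided}
The network $\F_Z$ is a selection network, and
\[
C_{\F_Z}(p)\leqslant\sum_{j\in\I}p(j)\max\{\zeta_j,\ \kappa_j-\zeta_j+\mu_j\}.
\]
\end{lem}
\begin{proof}
A solution $f$ saturates all edges at $s$ and at $t$. The labelled edge of $j$ is the only edge leaving $u'_j$ and the only edge entering $u''_j$. Hence $\I_f$ covers every source component. The units leaving $x'_1,\dots,x'_n$ go to distinct vertices $x_r$ or $u_j$, and $j\in\I_f$ in the latter case. Thus $\I_f\in\K$.

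To construct a solution, route unit flows according to the matching and the assignment. Then $u'_j$ receives $\kappa_j-\zeta_j+\mu_j$ units and $u''_j$ must deliver $\zeta_j$ units. Send the larger of these amounts, which is at most $\Delta$, along $(u'_j,u''_j)$. Take the difference from $w$ or return it to $w$. Forward to $w$ the units arriving at the vertices $x_r$, and saturate $(s,w)$ and $(w,t)$. Flow is conserved at every inner vertex other than $w$. As $n+q$ units leave $s$ and as many enter $t$, it is also conserved at $w$.
\end{proof}

For $\theta\in[0,1]$, let $\xi_\theta$ be binomial with $\Delta-1$ trials and success probability $\theta$. Define
\begin{equation}\label{eq:rho}
\psi(\theta)=\Ex\max\{\xi_\theta,\ \Delta-\xi_\theta\},\qquad
\rho_\Delta=\min_{0\leqslant\theta\leqslant1}\psi(\theta).
\end{equation}
We have $\psi(\theta)=\Delta/2+\Ex|\xi_\theta-\Delta/2|$ and $\Ex(\xi_{1/2}-\Delta/2)^2=\Delta/4$. Hence $\Delta/2\leqslant\rho_\Delta\leqslant(\Delta+\sqrt\Delta)/2$.

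\begin{theorem}\label{th:upper}
Every structurally controllable system has a selection network of ratio at most $\Delta-1$. For fixed $\Delta$ and $\eta>0$, it has a flow formulation of ratio at most $\rho_\Delta+\eta$. Both can be built in polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:twosided} to an optimal set $\I$. For $Z=\{1,\dots,q\}$, the coefficient of $p(j)$ is $\max\{\kappa_j,\mu_j\}\leqslant\Delta-1$. This proves the first claim.

For the second we use the standard sample space of limited independence. Let $\theta$ minimize $\psi$, let $P$ be the least prime with $P\geqslant\max\{q,\Delta/\eta\}$, and put $\theta'=\lfloor\theta P\rfloor/P$. For each of the $P^{\Delta-1}$ polynomials $g$ of degree at most $\Delta-2$ over $\mathbb Z_P$, take the network $\F_Z$ with
\[
Z=\{l: (g(l)\bmod P)<\theta'P\}.
\]
For uniform $g$, any $\Delta-1$ indices belong to $Z$ independently with probability $\theta'$. The coefficient of $p(j)$ cannot decrease if we raise $\mu_j$ to $1$ and add further trials until there are $\Delta-1$. So its expectation is at most
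\[
\psi(\theta')\leqslant\psi(\theta)+\Delta|\theta-\theta'|\leqslant\rho_\Delta+\eta .
\]
Some network of the family therefore has flow cost at most $(\rho_\Delta+\eta)p^\star$.
\end{proof}

\section{Selection Networks as Bipartitions}\label{sec:structure}
We now show that arbitrary networks obey a converse of Lemma~\ref{lem:twosided}. We work with the following systems.

\begin{defn}
A system is a \emph{$k$-covering system} on a set $\Omega$ of $N$ states if its inputs actuate distinct $k$-element subsets of $\Omega$ and no other states, and $\I\in\K$ exactly when the subsets belonging to $\I$ cover $\Omega$.
\end{defn}

We identify an input with its subset, and call the members of $\Omega$ \emph{requirements}. Fix $k\geqslant2$ and $0<\epsilon\leqslant1/4$, and put
\[
T=\lceil15k^2/\epsilon\rceil,\qquad L=\lceil N^{0.3}\rceil .
\]
In this section the constants in $O(\cdot)$ depend only on $k$ and $\epsilon$. Let $G$ be a selection network with $M$ edges for a $k$-covering system. The first lemma turns the vertices of $G$ into subsets of $\Omega$.

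\begin{lem}\label{lem:cuts}
There are a family $\X$ of at most $3M$ subsets of $\Omega$ and a function $\sigma:\X\to\mathbb Z$ with the following properties.

\noindent(a) For every $a\in\Omega$, $\sum_{X\ni a}\sigma(X)\geqslant1$.

\noindent(b) Each solution $f$ yields a directed multigraph on $\X$, whose edges we call \emph{steps}, in which in-degree minus out-degree equals $\sigma$. Exactly $r_S(f)$ steps carry the label $S$. A step $X\to X'$ satisfies $X'\setminus X\subseteq S$ if it is labelled $S$, and $X'\subseteq X$ if it is unlabelled.
\end{lem}
\begin{proof}
Discard isolated vertices and remove the capacities in the usual way. That is, start with demand $-\varphi$ at $s$, demand $\varphi$ at $t$ and demand zero elsewhere. Replace each edge $e=(u,v)$ by a new vertex $[e]$ of demand $b(e)$, an edge $(u,[e])$ with the label of $e$, if any, and an unlabelled edge $(v,[e])$. Lower the demand of $v$ by $b(e)$. Call the final demands $d$. Put $f(e)$ on $(u,[e])$ and $b(e)-f(e)$ on $(v,[e])$. This is a bijection from the solutions to the non-negative integral flows that meet the demands, and it preserves every $r_S$.

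Fix $a\in\Omega$ and delete the edges whose label contains $a$. No flow meets the demands now, since $\I_f$ covers $a$ for every solution $f$. By Proposition~\ref{prop:flow}, there is a set $W_a$ of total demand at least $1$ that is entered only by edges whose label contains $a$.

Map each vertex $v$ to $X(v)=\{a:v\in W_a\}$. Let $\X$ be the image, and let $\sigma(X)$ be the total demand of the vertices mapped to $X$. Then (a) holds. For (b), take one step $X(u)\to X(v)$ for each unit of flow on an edge $(u,v)$ of the new digraph.
\end{proof}

The \emph{distance} between two subsets of $\Omega$ is the size of their symmetric difference. A set $X\in\X$ with $\sigma(X)\neq0$ is a \emph{terminal}. A \emph{trip} is a pair $\tau=(X,X')$ with $\sigma(X)<0<\sigma(X')$. Its \emph{length} is $|X\sd X'|$, and
\[
\adv_a(\tau)=\mathbb I_{\{a\in X'\}}-\mathbb I_{\{a\in X\}} .
\]
A \emph{plan} is a multiset of trips in which each terminal $X$ occurs exactly $|\sigma(X)|$ times. For every function $g$ on the terminals and every plan $\cP$,
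\begin{equation}\label{eq:invariant}
\sum_{(X,X')\in\cP}\bigl(g(X')-g(X)\bigr)=\sum_X\sigma(X)g(X).
\end{equation}
In particular, Lemma~\ref{lem:cuts}(a) gives
\begin{equation}\label{eq:advance}
\sum_{\tau\in\cP}\adv_a(\tau)\geqslant1\quad\text{for all }a\in\Omega .
\end{equation}
A plan is \emph{economical} if its total length is at most $2kN$.

\begin{lem}\label{lem:plan}
Let $f$ be a solution with $\sum_Sr_S(f)\leqslant N$. Then there is an economical plan in which each trip $(X,X')$ comes with a path of steps from $X$ to $X'$, and no step is used twice.
\end{lem}
\begin{proof}
Decompose the multigraph of Lemma~\ref{lem:cuts}(b) into paths and cycles, and drop the cycles. A labelled step adds at most $k$ elements, and other steps add none. So $\sum|X'\setminus X|\leqslant kN$, where the sum is over the trips. Summing \eqref{eq:advance} over $a$ gives $\sum|X\setminus X'|\leqslant\sum|X'\setminus X|$.
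\end{proof}

Assume for now that an economical plan exists, and fix one, $\cP_0$. Every trip has length at least $1$, so there are at most $4kN$ terminals. We use $\cP_0$ to define a bipartition of $\Omega$.

\emph{Centres.} A terminal is \emph{crowded} if at least $N^{0.35}$ terminals lie within distance $L$ of it. Take a maximal set of crowded terminals at pairwise distances greater than $2L$. These sets, together with $\emptyset$, are the \emph{centres}. The balls of radius $L$ around the chosen terminals are disjoint, so there are $O(N^{0.65})$ centres. For each terminal $X$, fix a nearest centre $\hat X$ and put $h(X)=|X\sd\hat X|$. Then $|h(X)-h(X')|\leqslant|X\sd X'|$, and $h(X)\leqslant2L$ if $X$ is crowded.

\emph{Scales.} The \emph{scale} of a trip $(X,X')$ is
\[
\max\{h(X),\ h(X'),\ |X\sd X'|/T\}.
\]
The trip is \emph{$R$-internal} if its scale is at most $R$. Put $R_i=3L\exp(iT)$ for $0\leqslant i\leqslant T$, so that $R_T=O(N^{0.3})$. By averaging, we can fix $i<T$ such that the trips of $\cP_0$ with scale in $(R_i,R_{i+1}]$ have total length at most $2kN/T$.

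\emph{The bipartition.} Let $\beta_a(\cP,R)$ be the sum of $\adv_a(\tau)$ over the $R$-internal trips $\tau=(X,X')$ of $\cP$ that satisfy $a\notin\hat X$. Define
\begin{equation}\label{eq:Z}
Z_G=\{a\in\Omega:\beta_a(\cP_0,R_i)\geqslant1\}.
\end{equation}
Informally, $Z_G$ consists of the requirements that demand flow. The next lemma shows that a solution can change this role for only a few of them.

\begin{lem}\label{lem:stable}
For every economical plan $\cP$ there are $R\in[R_i,R_{i+1}]$ and $Q\subseteq\Omega$ with $|Q|\leqslant14kN/T+O(N^{0.95})$ such that the following hold for all $a\notin Q$.

\noindent(a) If $(X,X')$ is $R$-internal, then $a\in\hat X$ if and only if $a\in\hat X'$.

\noindent(b) $\beta_a(\cP,R)=\beta_a(\cP_0,R_i)$.
\end{lem}
\begin{proof}
We take $Q=Q_1\cup Q_2\cup Q_3$, with the three sets defined as follows.

Join two centres if their distance is at most $(T+2)R_T$, and take a spanning forest of the resulting graph. Let $Q_1$ be the union of the symmetric differences along the edges of the forest. Then $|Q_1|=O(N^{0.95})$, and joined centres agree outside $Q_1$. For an $R$-internal trip, $\hat X$ and $\hat X'$ are within distance $(T+2)R$. This gives (a) for every $R\leqslant R_T$.

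Next choose $R$ with $\ln R$ uniform on $[\ln R_i,\ln R_{i+1}]$, an interval of length $T$. Consider the trips of $\cP$ and $\cP_0$ that are not $R$-internal. Call an end $X$ of such a trip \emph{exposed} if $h(X)\leqslant R$. Let $Q_2$ be the union of $X\sd\hat X$ over the exposed ends.

Take a trip of length $\ell$ whose ends have $h$-values $h_1\leqslant h_2$. If $\ell/T>R$, it contributes at most $2R<2\ell/T$ elements to $Q_2$. Otherwise it contributes only if $h_1\leqslant R<h_2$, and then it contributes $h_1$ elements. For $h_1>0$ this event has probability at most
\[
\frac{\ln(h_2/h_1)}{T}\leqslant\frac{h_2-h_1}{Th_1}\leqslant\frac{\ell}{Th_1}.
\]
So the expected contribution is at most $3\ell/T$. The two plans have total length at most $4kN$. Hence we can fix $R$ with $|Q_2|\leqslant12kN/T$.

Let $Q_3$ be the union of $X\sd X'$ over the trips of $\cP_0$ with scale in $(R_i,R_{i+1}]$. Then $|Q_3|\leqslant2kN/T$.

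To prove (b), let $a\notin Q$. Put $g(X)=1$ if $h(X)\leqslant R$ and $a\in X\setminus\hat X$, and $g(X)=0$ otherwise. Consider a trip $\tau=(X,X')$ of $\cP$ or $\cP_0$. If $\tau$ is not $R$-internal, then $g$ vanishes at both ends, because $a\notin Q_2$. If $\tau$ is $R$-internal and $a\in\hat X$, then $g$ vanishes at both ends by (a). If $\tau$ is $R$-internal and $a\notin\hat X$, then (a) gives $g(X')-g(X)=\adv_a(\tau)$. Thus \eqref{eq:invariant} gives $\beta_a(\cP,R)=\beta_a(\cP_0,R)$. The latter equals $\beta_a(\cP_0,R_i)$, because $a\notin Q_3$.
\end{proof}

A network can be tailored to some particular inputs. We now single out the input sets to which it is not tailored. The \emph{conflict graph} $\Gamma$ on $\Omega$ joins two distinct requirements if both lie in

\noindent(i) a set $X\sd\hat X$, where $X$ is a terminal with $h(X)\leqslant R_T$, or

\noindent(ii) a set $X'\setminus X$, where $X$ and $X'$ are terminals within distance $L$ and $X$ is not crowded.

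\noindent The number of its edges is
\begin{equation}\label{eq:gamma}
|\Gamma|\leqslant4kN\bigl(R_T^2+N^{0.35}L^2\bigr)=O(N^{1.95}).
\end{equation}
A \emph{test set} is a set $X'\setminus X$ of size at most $kL$ with $X,X'\in\X$. There are at most $9M^2$ test sets.

\begin{defn}\label{def:generic}
A partition $\I$ of $\Omega$ into $k$-element \emph{blocks} is \emph{generic for $G$} if

\noindent(G1) fewer than $N^{0.96}$ blocks contain an edge of $\Gamma$, and

\noindent(G2) for each test set $D$, fewer than $N^{0.26}$ blocks contain two or more elements of $D$.

If $G$ has no economical plan, we put $Z_G=\emptyset$ and call every such partition generic.
\end{defn}

Note that $Z_G$, $\Gamma$ and the test sets are fixed once $G$ is given. For a partition $\I$ whose blocks are inputs, let $p_\I$ give cost $1$ to the blocks and cost $N$ to all other inputs. The optimum of minCCIS is then $N/k$. For $Z\subseteq\Omega$, put
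\[
\Phi_Z(\I)=\sum_{S\in\I}\max\{|S\cap Z|,\ |S\setminus Z|\}.
\]

\begin{theorem}\label{th:structure}
Let $N$ be large in terms of $k$ and $\epsilon$. Let $G$ be a selection network for a $k$-covering system, and let $\I$ be a partition of $\Omega$ into inputs that is generic for $G$. Then
\[
C_G(p_\I)\geqslant\Phi_{Z_G}(\I)-\epsilon N .
\]
\end{theorem}
\begin{proof}
Write $Z=Z_G$ and let $f$ be an optimal solution. Since $\Phi_Z(\I)\leqslant N$, we may assume that $f$ costs less than $N$. Then $f$ uses only labels in $\I$, and its cost is $\sum_{S\in\I}r_S(f)$. Take $\cP$ and its paths from Lemma~\ref{lem:plan}, and $R$ and $Q$ from Lemma~\ref{lem:stable}. Below, \emph{internal} means $R$-internal.

Call a trip \emph{long} if its length exceeds $L$. At most $2kN/L$ trips of $\cP$ are long. If the path of a long trip has $r$ labelled steps, cut it into at most $1+r/L$ \emph{pieces} with at most $L$ labelled steps each. This gives at most $(2k+1)N/L$ pieces in all. If a piece runs from $Y$ to $Y'$, then $Y'\setminus Y$ is a test set, which we call the test set of the piece.

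Call a block \emph{bad} if it meets $Q$, contains an edge of $\Gamma$, or contains two elements of the test set of one piece. By (G1) and (G2), the number of bad blocks is at most
\begin{equation}\label{eq:bad}
|Q|+(2k+2)N^{0.96}\leqslant14kN/T+O(N^{0.96}).
\end{equation}
We claim that every other block $S$ satisfies
\begin{equation}\label{eq:block}
r_S(f)\geqslant\max\{|S\cap Z|,\ |S\setminus Z|\}.
\end{equation}

For each $a\in S$ we choose a trip $\tau=(X,X')$ of $\cP$ with $\adv_a(\tau)=1$, using Lemma~\ref{lem:stable}(b).

\noindent$\bullet$ If $a\in Z$, then $\beta_a(\cP,R)\geqslant1$. We choose $\tau$ internal with $a\notin\hat X$.

\noindent$\bullet$ If $a\notin Z$, then the integer $\beta_a(\cP,R)$ is at most $0$. By \eqref{eq:advance}, we can choose $\tau$ either not internal, or internal with $a\in\hat X$.

\noindent On the path of $\tau$, choose a step that adds $a$. If $\tau$ is long, choose this step in a piece whose test set contains $a$. Such a piece exists because $a\in X'\setminus X$. The label of the chosen step belongs to $\I$ and contains $a$, so it is $S$.

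Suppose that distinct $a,b\in S$ on the same side of the bipartition receive the same step. Then they receive the same trip $(X,X')$, and $a,b\in X'\setminus X$. There are three cases.

\emph{The trip is long.} Then $a$ and $b$ lie in the test set of one piece.

\emph{The trip is neither long nor internal.} If $X$ were crowded, the scale of the trip would be at most $3L\leqslant R$. So $X$ is not crowded, and $ab$ is an edge of $\Gamma$ by (ii).

\emph{The trip is internal.} If $a,b\in Z$, then $a,b\notin\hat X$, and Lemma~\ref{lem:stable}(a) gives $a,b\in X'\setminus\hat X'$. If $a,b\notin Z$, then $a,b\in\hat X\setminus X$. Either way $ab$ is an edge of $\Gamma$ by (i).

In each case $S$ would be bad. This proves \eqref{eq:block}. A bad block contributes at most $k$ to $\Phi_Z(\I)$. By \eqref{eq:bad} and the choice of $T$, the bad blocks together contribute at most $\epsilon N$ for large $N$.
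\end{proof}

\section{Lower Bounds for Flow Formulations}\label{sec:lower}
To apply Theorem~\ref{th:structure}, we need generic partitions. This is the only place where the size of the network matters.

\begin{lem}\label{lem:generic}
Fix $k$, $\epsilon$ and $\gamma>0$, and let $N$ be large. Split $\Omega$ into classes of size at least $\gamma N$. Let $\I$ be the image of a fixed partition into $k$-element blocks under a uniformly random permutation that preserves each class. If $G$ has at most $2^{2N^{1/4}}$ edges, then $\I$ is generic for $G$ with probability at least $1-2^{-3N^{1/4}}$.
\end{lem}
\begin{proof}
Take $j\leqslant\gamma N/4$ disjoint pairs of requirements, and reveal their preimages one at a time. The preimage of the second member of a pair is uniform on at least $\gamma N/2$ elements. At most $k$ of these share a block with the preimage of the first member. So the probability that each of the pairs lies within a block is at most $(c/N)^j$, where $c=2k/\gamma$.

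If (G1) fails, then $j=\lceil N^{0.96}\rceil$ disjoint edges of $\Gamma$ lie within blocks. By \eqref{eq:gamma}, this has probability at most
\[
\binom{|\Gamma|}{j}\Bigl(\frac cN\Bigr)^j\leqslant\Bigl(\frac{3c|\Gamma|}{jN}\Bigr)^j\leqslant2^{-N^{0.96}}.
\]
If (G2) fails, then $j=\lceil N^{0.26}\rceil$ disjoint pairs from one test set lie within blocks. This has probability at most
\[
9M^2\Bigl(\frac{c\,k^2L^2}{N}\Bigr)^j\leqslant9\cdot2^{4N^{1/4}-N^{0.26}}.
\]
For large $N$ the two bounds add up to at most $2^{-3N^{1/4}}$.
\end{proof}

We use two explicit systems, for $\Delta\geqslant3$.

\emph{System $\Sigma_1$.} Let $n$ be a multiple of $\Delta-1$. The state digraph consists of $n$ self-loops. There is one input for each set of $\Delta-1$ states, and it actuates that set.

\emph{System $\Sigma_2$.} Let $n=(\Delta+2)\nu$ with $\nu$ a positive integer. The set $\Omega_1$ consists of $(\Delta-1)\nu$ states with self-loops, one of which is $x_1$. For $1\leqslant l\leqslant\nu$ there are three more states $y_l,y'_l,z_l$, with edges
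\[
x_1\to y_l,\quad y_l\to y'_l,\quad y'_l\to y_l,\quad y_l\to z_l .
\]
Put $\Omega_2=\{z_1,\dots,z_\nu\}$. There is one input for each set consisting of $\Delta-1$ states of $\Omega_1$ and one state of $\Omega_2$.

Both systems have at most $n^\Delta$ inputs. So for fixed $\Delta$, the quantity $2^{n^{1/4}}$ exceeds every polynomial in their size.

\begin{lem}\label{lem:systems}
Both systems have parameter $\Delta$. The system $\Sigma_1$ is a $(\Delta-1)$-covering system with $N=n$. The system $\Sigma_2$ is a $\Delta$-covering system on $\Omega_1\cup\Omega_2$, with $N=\Delta\nu\geqslant n/2$.
\end{lem}
\begin{proof}
In both systems the source components are the states with self-loops, and each input covers $\Delta-1$ of them. The claim for $\Sigma_1$ now follows from Proposition~\ref{prop:lin}.

In $\Sigma_2$, if no selected input actuates $z_l$, then $y_l$ is the only in-neighbour of the two states $y'_l$ and $z_l$. The required matching then does not exist. Conversely, suppose that every $z_l$ is actuated. Match $\Omega_1$ by the self-loops, match $y_l$ and $y'_l$ by their two-cycle, and match each $z_l$ to an input that actuates it. These inputs are distinct.
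\end{proof}

The next theorem and Theorem~\ref{th:upper} answer Problem~\ref{prob:single}.

\begin{theorem}\label{th:single}
Fix $\Delta\geqslant3$ and $\eta>0$. For large $n$, every selection network for $\Sigma_1$ with at most $2^{n^{1/4}}$ edges has ratio at least $\Delta-1-\eta$.
\end{theorem}
\begin{proof}
Put $k=\Delta-1$ and $\epsilon=\min\{1/4,\eta/(4k)\}$, and let $G$ be such a network. List $\Omega$ with the elements of $Z_G$ first. Cut the list into intervals whose sizes are multiples of $k$ and lie between $\epsilon N$ and $3\epsilon N$. Use these intervals as the classes in Lemma~\ref{lem:generic}, starting from a partition that refines them. We obtain a generic partition $\I$ that refines them as well.

Every class, with at most one exception, lies inside $Z_G$ or inside its complement. Hence $\Phi_{Z_G}(\I)\geqslant(1-3\epsilon)N$. Theorem~\ref{th:structure} gives $C_G(p_\I)\geqslant(1-4\epsilon)N$, whereas the optimum is $N/k$. The ratio is thus at least $k(1-4\epsilon)\geqslant k-\eta$.
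\end{proof}

Against a family of networks we cannot align the blocks with every bipartition. We choose them at random instead. Together with Theorem~\ref{th:upper}, this answers Problem~\ref{prob:family}.

\begin{theorem}\label{th:family}
Fix $\Delta\geqslant3$ and $\eta>0$. For large $n$, every flow formulation for $\Sigma_2$ of size at most $2^{n^{1/4}}$ has ratio at least $\rho_\Delta-\eta$.
\end{theorem}
\begin{proof}
Put $k=\Delta$ and $\epsilon=\min\{1/4,\eta/(3\Delta)\}$. Fix a partition of $\Omega$ into inputs. Let $\I$ be its image under independent uniform permutations of $\Omega_1$ and $\Omega_2$. The blocks of $\I$ are again inputs.

Fix a network $G$ of the formulation. Write $Z=Z_G$ and $\theta=|Z\cap\Omega_1|/|\Omega_1|$. A given block consists of a uniform $(\Delta-1)$-subset of $\Omega_1$ and an independent uniform element $z$ of $\Omega_2$. Up to total variation distance $O(1/N)$, the number of its elements in $Z\cap\Omega_1$ is distributed as $\xi_\theta$. Given $z$, the term of this block in $\Phi_Z(\I)$ therefore has expectation $\psi(\theta)+O(1/N)$ if $z\notin Z$, and $\psi(1-\theta)+O(1/N)$ if $z\in Z$. By \eqref{eq:rho},
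\[
\Ex\,\Phi_Z(\I)\geqslant\rho_\Delta N/\Delta-O(1).
\]
A transposition changes $\Phi_Z(\I)$ by at most $2$. Reveal the permutations one value at a time. Azuma's inequality \cite{McDiarmid} gives
\[
\Pr\bigl[\Phi_Z(\I)\leqslant\Ex\,\Phi_Z(\I)-\epsilon N\bigr]\leqslant\exp(-\epsilon^2N/8).
\]

Since $n\leqslant2N$, the formulation has at most $2^{2N^{1/4}}$ networks, each with at most that many edges. By Lemma~\ref{lem:generic} and a union bound, some $\I$ is generic for all of them and avoids all the deviations above. For this $\I$, Theorem~\ref{th:structure} gives
\[
C_G(p_\I)\geqslant\rho_\Delta N/\Delta-3\epsilon N
\]
for every $G$ in the formulation. The optimum is $N/\Delta$, so the ratio is at least $\rho_\Delta-3\Delta\epsilon\geqslant\rho_\Delta-\eta$.
\end{proof}

\section{Special Cases}\label{sec:cases}
We first consider systems for which $\cB(\bA)$ has a perfect matching. For these, the network of \cite{MCB} has ratio at most $\Delta-1$. Define
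\[
\rho'_\Delta=\min_{0\leqslant\theta\leqslant1}\Ex\max\{\xi_\theta,\ \Delta-1-\xi_\theta\}.
\]

\begin{cor}\label{cor:matching}
Fix $\Delta\geqslant3$, and consider the systems for which $\cB(\bA)$ has a perfect matching. The infimum of the ratios that polynomial size can guarantee is $\Delta-1$ for one selection network, and $\rho'_\Delta$ for flow formulations.
\end{cor}
\begin{proof}
The system $\Sigma_1$ belongs to this class, so Theorems~\ref{th:upper} and~\ref{th:single} give the first claim. For the second, choose the matching in Lemma~\ref{lem:twosided} inside $\cB(\bA)$. Then every $\mu_j$ is zero, and the proof of Theorem~\ref{th:upper} gives the ratio $\rho'_\Delta+\eta$. For the lower bound, repeat the proof of Theorem~\ref{th:family} on $\Sigma_1$, with $k=\Delta-1$ and the single class $\Omega$. The term of each block then has expectation at least $\rho'_\Delta-O(1/N)$.
\end{proof}

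So on this class the original network already has the best possible guarantee among single networks of polynomial size. For $\Delta=3$, the system $\Sigma_1$ is the multi-agent example, and the two values are $2$ and $3/2$. The bounds therefore apply even to a problem that is solvable in polynomial time.

Next we compare flows with the greedy algorithm, starting with small $\Delta$.

\begin{cor}
We have $\rho_2=1$, $\rho_3=2$ and $\rho_4=4-\sqrt2$. For every $\Delta\geqslant3$, the value $\rho_\Delta$ exceeds the greedy ratio $H(\Delta)$.
\end{cor}
\begin{proof}
For $\Delta=2,3$ we have $\psi\geqslant\lceil\Delta/2\rceil$, with equality at $\theta=1$. For $\Delta=4$ we have $\psi(\theta)=4-3\theta+2\theta^3$, which is least at $\theta=1/\sqrt2$. Finally, $H(3)=11/6<2$, $H(4)=25/12<4-\sqrt2$, and $H(\Delta)<\Delta/2$ for $\Delta\geqslant5$.
\end{proof}

\begin{rem}
Transposing the patterns turns input selection into output selection for structural observability. All results above therefore hold for that problem, with sink components in place of source components.
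\end{rem}

\section{Conclusion}\label{sec:conclusion}
We determined how far the flow bound of \cite{MCB} can be improved by changing the network, among integral networks that are independent of the costs and charge whole input costs. For fixed $\Delta\geqslant3$, one network of polynomial size can lower the ratio from $\Delta$ to $\Delta-1$ and no further (see Theorems~\ref{th:upper} and~\ref{th:single}). Polynomially many networks can approach $\rho_\Delta=\Delta/2+O(\sqrt\Delta)$ and cannot pass it (see Theorem~\ref{th:family}). Both limits are unconditional and persist up to $2^{n^{1/4}}$ edges. Within this model, the logarithmic ratio of greedy algorithms and general linear programs is thus out of reach. We leave open whether a lower bound linear in $\Delta$ also holds when edges may charge fractions of input costs, or when the cost of $\I_f$ is measured in place of the flow cost.

\end{document}
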